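# Bandwidth selection for kernel density estimation: an efficient plug-in approach for densities with inhomogeneous smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract:** The known root-$n$ efficient estimators of $\int(f^{(r)})^2$ require about $2r+1/4$ derivatives of the density $f$, and the known efficient bandwidth selectors require at least $17/4$. We construct an estimator and a direct plug-in selector that are efficient at every bounded density whose wavelet coefficients, weighted by the local mass of $f$, satisfy a summability condition. For a second-order kernel with four moments, the same selector is efficient for all gamma densities of shape $\alpha>10/3$ and on all Besov classes $B^s_{p,\infty}$ with $1\le p\le2$ and $s>4+1/(2p)$. Both limits are sharp. No selector is efficient on large Besov balls with $s\le4+1/(2p)$, and no regular root-$n$ selector exists at a gamma density with $5/2<\alpha\le10/3$, $\alpha\ne3$.

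**Keywords:** Bandwidth selection; direct plug-in; quadratic functionals; wavelet thresholding; asymptotic efficiency.

**AMS Subject Classification (2010):** 62G07; 62G20.

## 1. Introduction

Given independent observations $X_1,\dots,X_n$ with density $f$ on $\mathbb R$, the kernel estimator with kernel $K$ and bandwidth $h$ is
$$f_{n,h}(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big).$$
The usual target of bandwidth selection is a minimiser $h_0=h_0(f)$ of $\mathrm{MISE}(h)=\mathrm E\|f_{n,h}-f\|_2^2$. For a kernel of order 2, $h_0$ is asymptotic to $c_{1,K}(n\theta_2)^{-1/5}$, where
$$\theta_r=\|f^{(r)}\|_2^2,\qquad c_{1,K}=(k_0/k_2^2)^{1/5},\qquad k_0=\|K\|_2^2,\qquad k_i=\int u^iK(u)\,du\quad(i\ge1).$$
Direct plug-in selectors substitute estimates for the unknown functionals in approximations of this kind.

Tenreiro (2020) estimates $\theta_r$ by Hermite series. His Theorem 1 gives root-$n$ asymptotic normality, with the variance bound $4\mathrm{Var}(f^{(2r)}(X_1))$ of Bickel and Ritov (1988), when $f$ has $2r+1$ bounded derivatives subject to weighted integrability conditions. With five such derivatives, his Theorem 2 gives a selector whose relative error attains the bound of Fan and Marron (1992),
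$$\sigma^2(f)=\frac{4\,\mathrm{Var}(f^{(4)}(X_1))}{25\,\theta_2^2}.$$

Less smoothness is known to suffice. Bickel and Ritov (1988) identified the critical order $2r+1/4$; see also Wu (1995) and Laurent (1997). For the bandwidth the corresponding order is $17/4$ (Hall and Marron, 1991), and root-$n$ selectors were built by Chiu (1991), Hall et al. (1991) and Jones et al. (1991). For $r\ge1$, all the efficiency results we know of need at least this order in the Hölder or Sobolev sense. Work on rougher densities concerns slower rates (van Es and Hoogstrate, 1997), boundary corrections (Cheng, 1997) or consistency (Kabgani and Lotfian, 2026).

These conditions exclude familiar densities. For the gamma density of shape $\alpha$, Tenreiro's theorem needs $\alpha\ge6$, and Sobolev smoothness $17/4$ needs $\alpha>19/4$. Yet $\sigma^2(f)$ is finite for all $\alpha>10/3$. The roughness of this density is confined to one point, near which the density, and hence the sampling noise, is small.

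In this paper we exploit both features. Our purposes are: 1) to obtain the efficiency conclusions of Tenreiro's two theorems under a condition that includes his classes, the classes of Sobolev order above $2r+1/4$, and many rougher densities; 2) to show that the resulting limits of smoothness are sharp. This requires a different estimator, since we also show that no quadratic estimator, and in particular no Hermite series of deterministic length, achieves the same range.

The closest earlier work is Cai and Low (2005). For the unweighted sum of squares in the Gaussian sequence model, they added thresholded terms to a quadratic estimator and found the efficiency limit $s>1/(2p)$. We borrow this idea and the form of their lower bounds. For $r=0$ in the density model, see also Cleanthous et al. (2024). Variance-dependent thresholds come from Juditsky and Lambert-Lacroix (2004) and Reynaud-Bouret et al. (2011), and the linear correction of a pilot estimate from Bickel and Ritov (1988). What is new here is the condition weighted by local mass, and the results for derivatives and for the exact optimal bandwidth.

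Section 2 treats $\theta_r$, Section 3 the bandwidth, and Section 4 the lower bounds. The proofs are collected in Section 5. Our results are asymptotic; the threshold constant is conservative, and we make no finite sample claims.

## 2. Threshold-corrected estimators of $\theta_r$

Write $\mathcal Fu(t)=\int e^{itx}u(x)dx$, $\phi=\mathcal Ff$, $Pu=\int uf$ and $P_nu=n^{-1}\sum_iu(X_i)$. Let $\ell_n=(\log n)/n$ for $n\ge3$, and let $H^\gamma$ be the $L_2$-Sobolev space of order $\gamma$. Fix $r\in\{0,1,\dots\}$, and put $R=4r+3$ and $\nu=\max\{r,2\}$.

Take a compactly supported orthonormal scaling function $\psi_*$ and wavelet $\psi$ of class $C^R$, with $\psi$ orthogonal to the polynomials of degree less than $R$. The basis $\{\psi_\lambda\}$ consists of the functions $\psi_*(\cdot-k)$, to which we assign level $j=0$, and the functions $2^{j/2}\psi(2^j\cdot-k)$, $j\ge0$, $k\in\mathbb Z$. Throughout, $j$ and $k$ denote the level and position of $\lambda$. We use the standard equivalence (Meyer, 1992)
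$$\Big\|\sum_\lambda e_\lambda\psi_\lambda\Big\|_{H^\gamma}^2\asymp\sum_\lambda2^{2\gamma j}e_\lambda^2,\qquad0\le\gamma<R.\tag{1}$$

The coefficients of $f$ and its local mass are
$$\beta_\lambda=P\psi_\lambda,\qquad v_\lambda=P\omega_\lambda,\qquad\text{where }\ \omega_\lambda(x)=2^j(1+|2^jx-k|)^{-2\nu}.$$
Let $N(u)=\int(1+|z|)^\nu|u'(z)|dz$ and $\kappa=216\max\{N(\psi),N(\psi_*)\}$. With $\hat\beta_\lambda=P_n\psi_\lambda$ and $\hat\tau_\lambda^2=\ell_n(P_n\omega_\lambda+2^j\ell_n)$, the pilot estimator is
$$\tilde f=\sum_\lambda\tilde\beta_\lambda\psi_\lambda,\qquad\tilde\beta_\lambda=\hat\beta_\lambda\,I(|\hat\beta_\lambda|>\kappa\hat\tau_\lambda).$$
The sum is almost surely finite, because a wavelet whose support contains at most one observation is discarded.

Call a real, even, continuous function $q$ a *symbol* if it is $C^{\nu+1}$ away from zero and
$$|q^{(i)}(t)|\le C_q|t|^{2r-i},\qquad0\le i\le\nu+1.\tag{2}$$
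Set $\theta[q]=(2\pi)^{-1}\int q|\phi|^2$. Fix an even $C^\infty$ function $\chi$ with $I_{[-1,1]}\le\chi\le I_{[-2,2]}$, and a cut-off $T\ge1$. Define a function $W$ and an operator $B$ by
$$\mathcal FW(t)=q(t)\chi(t/T),\qquad\mathcal F(Bu)(t)=q(t)\{1-\chi(t/T)\}\mathcal Fu(t).$$
We estimate $\theta[q]$ by
$$\hat\theta[q]=\frac1{n(n-1)}\sum_{i\ne l}W(X_i-X_l)+2P_n(B\tilde f)-\int\tilde f\,B\tilde f,\tag{3}$$
and write $\hat\theta_r$ for the case $q(t)=t^{2r}$. The first term is a classical kernel estimator. The other two recover the part of its bias that is carried by large wavelet coefficients.

Our condition for efficiency is
$$\sum_\lambda\min\big\{2^{j/2}x_\lambda^2,\ \sqrt{v_\lambda}\,x_\lambda\big\}<\infty,\qquad\text{where }\ x_\lambda=\sqrt{1+j}\;2^{2rj}|\beta_\lambda|.\tag{E}$$

For $1\le p\le2$, put $s_*=s+1/2-1/p$. Let $\mathscr B(s,p,L)$ be the set of densities bounded by $L$ whose coefficients at each level $j$ have $\ell_p$ norm at most $L2^{-js_*}$. For $0<s<R$ this is a ball of $B^s_{p,\infty}$. We also set
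$$\xi=\frac1{2s_*+1/p},\qquad\rho=\min\Big\{1-\Big(2r+\frac12\Big)\xi,\ 1-\frac r{s_*}\Big\},\qquad T_n=\Big(\frac n{\log^2n}\Big)^{1/(4r+1)}.$$

Finally, $g$ denotes $(-1)^rf^{(2r)}$. For $r\ge1$, the derivative is taken in the sense of distributions on the open set $\{f>0\}$.

**Theorem 1.** *Let $f$ be a bounded density.*

(a) Consistency. *If $f\in H^r$, $T\to\infty$ and $T^{2r+1/2}/n\to0$, then $\hat\theta_r\xrightarrow{p}\theta_r$.*

(b) Rates of convergence. *If $s_*>r$, $s\le2r+1/(2p)$ and $T=n^\xi$, then, uniformly over $\mathscr B(s,p,L)$,*
$$\hat\theta_r-\theta_r=O_p(n^{-\rho}\log^2n).$$

(c) Asymptotic normality. *If (E) holds, then $f\in H^r$, $g\in L_2(f)$ and $Pg=\theta_r$. With $T=T_n$,*
$$n^{1/2}(\hat\theta_r-\theta_r)=2n^{1/2}(P_n-P)g+o_p(1)\xrightarrow{d}N\big(0,4\mathrm{Var}(g(X_1))\big).$$

**Corollary 1.** *Condition (E), and hence part (c), holds in each of the following cases.*

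(a) *$f\in\mathscr B(s,p,L)$ with $1\le p\le2$ and $s>2r+1/(2p)$.*

(b) *$r\ge1$, $f$ is bounded and of class $C^{2r+1}$ outside a finite set $S$, and $f^{(2r+1)}$ is square integrable outside every neighbourhood of $S$. Moreover, each $x_0\in S$ has an exponent $a$ and a polynomial $Q$ such that, as $x\to x_0$,*
$$f(x)=Q(x)+O(|x-x_0|^a),\qquad f^{(2r+1)}(x)=O(|x-x_0|^{a-2r-1}),$$
*where either $a>2r-1/2$, or $Q=0$ and $a>(4r-1)/3$.*

**Remark 1.** The densities for which Tenreiro (2020) proves efficiency lie in $H^{2r+1}$, so they fall under Corollary 1(a) with $p=2$. The same case covers all bounded densities of Sobolev order above $2r+1/4$. For $p=1$, the $L_2$-smoothness $s_*$ may be arbitrarily close to $2r$, and in case (b) $f$ need not belong to $H^{2r}$ at all. The estimator in Theorem 1(c) uses no knowledge of $s$, $p$, $S$ or the exponents.

**Remark 2.** In Theorem 1(b) the cut-off does depend on $(s,p)$. For $p=2$, $\rho$ is the Bickel–Ritov exponent $(s-r)/(s+1/4)$, whereas Tenreiro obtains $(s-r)/(s+5/6)$ for $s\le2r$. For $r=0$ it is the exponent of Cai and Low (2005). The second entry in $\rho$ is the smaller one when $ps_*<2r$, which cannot happen for $r=0$.

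## 3. Threshold-corrected plug-in bandwidth selectors

In this section $r=2$. We assume that $K$ is bounded, with $\int K=1$, $\int u^4|K(u)|du<\infty$, $k_1=0$ and $k_2\ne0$. We also assume that $K$ is continuous at zero with $k_0<2K(0)$. Then the MISE has a minimiser for every $f\in L_2$ (Chacón et al., 2007, Theorem 1), and $h_0$ denotes any minimiser.

The usual two-term approximation of $h_0$ involves $\theta_3$, which may be infinite under (E). We therefore work with the exact squared bias, as in Chiu (1991) and Hall et al. (1992). Let
$$G(u)=|1-\mathcal FK(u)|^2,\qquad w(u)=\frac{G'(u)}{k_2^2u^3},\quad w(0)=1,\qquad q_h(t)=t^4w(ht),$$
and put $\Theta(h)=\theta[q_h]$ and $\hat\Theta(h)=\hat\theta[q_h]$. Our selector is $\hat h_2$, computed in two steps:
$$\hat h_1=c_{1,K}(n\hat\theta_2)^{-1/5},\qquad\hat h_2=c_{1,K}\big(n\hat\Theta(\hat h_1)\big)^{-1/5}.$$
If an estimate is not positive, the corresponding bandwidth is set to 1.

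**Theorem 2.** *Let $K$ be as above and let $f$ be a density in $H^2$.*

(a) Consistency. *If $T\to\infty$ and $T\le n^{1/5}$, then $\hat h_2/h_0\xrightarrow{p}1$.*

(b) Rates of convergence. *If $s_*>5/2$, $s\le4+1/(2p)$ and $T=n^\xi$, then $\hat h_2/h_0-1=O_p(n^{-\rho}\log^2n)$, uniformly over $H^2$-compact subsets of $\mathscr B(s,p,L)$.*

(c) Asymptotic normality. *If (E) holds and $T=T_n$, then*
$$n^{1/2}\Big(\frac{\hat h_2}{h_0}-1\Big)=-\frac{2n^{1/2}}{5\theta_2}(P_n-P)g+o_p(1)\xrightarrow{d}N\big(0,\sigma^2(f)\big).$$

**Remark 3.** By Corollary 1(b), part (c) applies to the gamma and Weibull densities of shape greater than $10/3$, and to the beta densities with both parameters greater than $10/3$. Examples are the triweight density and the chi-square densities with 7, 8 or 9 degrees of freedom, none of which belongs to $H^{17/4}$.

## 4. Lower bounds

We call an estimator of $\theta_r$ *efficient on a ball* $\mathscr B$ if the following holds whenever $f_n,f\in\mathscr B\cap H^{2r}$ and $f_n\to f$ in $H^{2r}$: under $f_n$, its error multiplied by $n^{1/2}$ has the normal limit that Theorem 1(c) assigns to $f$. For a selector we take $r=2$ and use the relative error and the limit in Theorem 2(c).

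An estimator is *quadratic* if it has the form
$$c+\sum_ia(X_i)+\frac1{n(n-1)}\sum_{i\ne l}V(X_i,X_l),$$
with $c$, $a$ and the symmetric function $V$ bounded, deterministic and allowed to depend on $n$. Both Hermite estimators of Tenreiro (2020) are quadratic when the number of terms is deterministic.

**Theorem 3.** *Let $r\ge1$, $1\le p\le2$ and $s_*>r$, and let $\mathscr B=\mathscr B(s,p,L)$ with $L$ large enough.*

(a) *An estimator of $\theta_r$ efficient on $\mathscr B$ exists if and only if $s>2r+1/(2p)$. For $r=2$ the same holds for selectors. In that range $\hat\theta_r$ and $\hat h_2$, with $T=T_n$, are efficient on $\mathscr B$.*

(b) *If $s\le2r+1/(2p)$, no estimator has error $o_p(n^{-\rho})$ uniformly over $\mathscr B$. If also $r=2$ and $s_*>5/2$, there is an $H^2$-compact subset of $\mathscr B$ over which no selector has relative error uniformly $o_p(n^{-\rho})$.*

(c) *If $s_*<2r+1/4$, the maximal mean squared error over $\mathscr B$ of any quadratic estimator is at least $cn^{-8(s_*-r)/(4s_*+1)}$ for large $n$, with $c>0$.*

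Thus, for $2r+1/(2p)<s<2r+1/p-1/4$, the estimator $\hat\theta_r$ is efficient while no quadratic estimator has mean squared error $O(n^{-1})$ over the ball.

We next check that the variances above remain the information bounds at singular densities. Call an estimator or selector *regular at $f$* if its error (relative error for a selector), multiplied by $n^{1/2}$, has the same limit law under $f+n^{-1/2}u$ for every $u\in C_c^\infty(\{f>0\})$ with $\int u=0$.

**Theorem 4.** *Let $r\ge1$ and $f\in H^r$, and suppose that $g$ is locally square integrable on $\{f>0\}$. If a regular estimator of $\theta_r$ exists, then $g\in L_2(f)$ and its limit law has variance at least $4\mathrm{Var}(g(X_1))$. For $r=2$ the same holds for selectors, with the bound $\sigma^2(f)$. Under (E), $\hat\theta_r$ and $\hat h_2$ with $T=T_n$ are regular.*

**Remark 4.** The gamma density belongs to $H^2$ when $\alpha>5/2$. If $5/2<\alpha\le10/3$ and $\alpha\ne3$, then $g^2f$ behaves at zero like a positive multiple of $x^{3\alpha-11}$, which is not integrable. Hence, for $\alpha>5/2$ and $\alpha\ne3$, a regular selector exists if and only if $\alpha>10/3$. We do not settle the case $\alpha=3$.

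## 5. Proofs

The letters $C$ and $c$ denote positive constants. In the three propositions below they depend on $f$ only through an upper bound for $\|f\|_\infty$, and on a symbol only through the constant in (2).

### 5.1. Proof of Theorem 1

Put $\tau_\lambda^2=\ell_n(v_\lambda+2^j\ell_n)$ and $\mu_j=\min\{1,2^j/T\}^{2r+1}$. For a function $u$, write $u_\lambda=2^{j/2}u(2^j\cdot-k)$. Since $f$ is bounded and $|\psi_\lambda|\le C2^{-j/2}\omega_\lambda$,
$$v_\lambda\le C,\qquad|\beta_\lambda|\le C2^{-j/2}v_\lambda.\tag{4}$$

**Proposition 1.** *For every $C^1$ function $u$ vanishing at infinity, $Pu_\lambda^2\le N(u)^2v_\lambda$. There is an event $\Omega_n$ of probability at least $1-2/n$ on which, for all such $u$ and all $\lambda$,*
$$|(P_n-P)u_\lambda|\le12N(u)\tau_\lambda,\tag{5}$$
$$(\tilde\beta_\lambda-\beta_\lambda)^2+|\tilde\beta_\lambda|\tau_\lambda\le C|\beta_\lambda|\min\{|\beta_\lambda|,\sqrt{v_\lambda\ell_n}\}.\tag{6}$$

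*Proof:* The first claim follows from $|u(y)|\le N(u)(1+|y|)^{-\nu}$.

Consider the $n(n+1)/2$ intervals whose endpoints are quantiles of orders $0,1/n,\dots,1$. By Bernstein's inequality, each satisfies $|(P_n-P)(J)|\le\sqrt{6\ell_nP(J)}+2\ell_n$ with probability at least $1-2n^{-3}$. Any interval lies between two such intervals, the inner one possibly empty, whose probabilities differ from its own by at most $2/n$. So, on an event $\Omega_n$ of probability at least $1-2/n$,
$$|(P_n-P)(J)|\le8\big(\sqrt{\ell_nP(J)}+\ell_n\big)\quad\text{for all intervals }J.\tag{7}$$

Now write
$$u(y)=\int_{-\infty}^0u'(z)I(z\le y<0)\,dz-\int_0^\infty u'(z)I(0\le y\le z)\,dz.$$
With $y=2^jx-k$, each indicator defines an interval of probability at most $(1+|z|)^{2\nu}2^{-j}v_\lambda$. Thus (7) bounds $|(P_n-P)u_\lambda|$ by $8N(u)(\sqrt{\ell_nv_\lambda}+2^{j/2}\ell_n)$, which gives (5).

The level sets of $\omega_\lambda$ are also intervals. Integrating (7) over them and using Jensen's inequality, we get
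$$|P_n\omega_\lambda-v_\lambda|\le8\big(\sqrt{2^j\ell_nv_\lambda}+2^j\ell_n\big)\le v_\lambda/2+40\cdot2^j\ell_n.$$
Hence $\tau_\lambda/9\le\hat\tau_\lambda\le7\tau_\lambda$, and (5) yields $|\hat\beta_\lambda-\beta_\lambda|\le\kappa\hat\tau_\lambda/2$.

A retained coefficient therefore has $|\beta_\lambda|\ge\kappa\hat\tau_\lambda/2$ and $|\tilde\beta_\lambda|\le2|\beta_\lambda|$. A discarded one has $|\beta_\lambda|\le3\kappa\hat\tau_\lambda/2$. In both cases the left side of (6) is at most $C|\beta_\lambda|\min\{|\beta_\lambda|,\tau_\lambda\}$. Finally, $\tau_\lambda\le\sqrt{2v_\lambda\ell_n}$ if $v_\lambda\ge2^j\ell_n$, and otherwise $|\beta_\lambda|\le C\sqrt{v_\lambda\ell_n}$ by (4). ■

**Proposition 2.** *Let $m$ be a symbol vanishing on $[-T,T]$, and let $B$ be the operator with Fourier multiplier $m$. Then $B\psi_\lambda=u_\lambda$ for a $C^1$ function $u$ vanishing at infinity, with $N(u)\le C2^{2rj}\mu_j$. Moreover, for $e=\sum e_\lambda\psi_\lambda\in H^r$,*
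$$\int|m||\mathcal Fe|^2\le C\sum_\lambda2^{2rj}\mu_je_\lambda^2,\qquad\int m^2|\mathcal Fe|^2\le C\sum_\lambda2^{4rj}\mu_je_\lambda^2.\tag{8}$$

*Proof:* We have $\mathcal Fu(t)=m(2^jt)\mathcal F\psi(t)$. For $i\le\nu+1$, the derivative $(\mathcal F\psi)^{(i)}$ is $O(|t|^{-R})$ at infinity and, by the vanishing moments, $O(|t|^{\nu+1-i})$ at zero. Leibniz's rule and (2) give
$$|(t\mathcal Fu(t))^{(i)}|\le C2^{2rj}(1+|t|)^{-2r-2}I(|t|\ge T2^{-j}),\qquad i\le\nu+1.$$
The same bound holds for $\psi_*$, since then $j=0$ and only $|t|\ge T\ge1$ matters. Both $\mathcal Fu$ and $t\mathcal Fu$ are integrable, so $u$ is $C^1$ and vanishes at infinity. By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$N(u)\le C\|(1+|z|)^{\nu+1}u'\|_2\le C\sum_{i\le\nu+1}\|(t\mathcal Fu)^{(i)}\|_2\le C2^{2rj}\mu_j.$$

For (8), split $e=e_1+e_2$, where $e_1$ contains the levels with $2^j\le T$. For $\gamma\in\{r,2r\}$,
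$$\int_{|t|\ge T}t^{2\gamma}|\mathcal Fe|^2\le CT^{-2r-1}\|e_1\|_{H^{\gamma+r+1/2}}^2+C\|e_2\|_{H^\gamma}^2,$$
and (1) completes the proof. ■

Let $Z[q]$ be the first term of (3) minus its expectation, and set
$$\Delta_n=\sum_\lambda2^{2rj}\mu_j|\beta_\lambda|\min\{|\beta_\lambda|,\sqrt{v_\lambda\ell_n}\}.$$

**Proposition 3.** *Let $f\in H^r$ be bounded. On $\Omega_n$, simultaneously for all symbols with a given constant $C_q$,*
$$|\hat\theta[q]-\theta[q]-Z[q]|\le C\Delta_n.\tag{9}$$
*For a deterministic symbol $q$,*
$$Z[q]=2(P_n-P)(W*f)+O_p(T^{2r+1/2}/n),\tag{10}$$
*and the variance of the first term is at most $Cn^{-1}\int_{|t|\le2T}t^{4r}|\phi|^2$.*

*Proof:* The function $m(t)=q(t)\{1-\chi(t/T)\}$ satisfies (2) with a constant independent of $T$. Expanding the square gives
$$\hat\theta[q]-\theta[q]-Z[q]=2\sum_\lambda\tilde\beta_\lambda(P_n-P)B\psi_\lambda-\frac1{2\pi}\int m\,|\mathcal F(\tilde f-f)|^2.$$
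By (5) and Proposition 2, the right side is bounded in modulus by
$$C\sum_\lambda2^{2rj}\mu_j\big\{|\tilde\beta_\lambda|\tau_\lambda+(\tilde\beta_\lambda-\beta_\lambda)^2\big\},$$
so (9) follows from (6).

Equation (10) is Hoeffding's decomposition. Its degenerate part has variance at most $2\|f\|_\infty\|W\|_2^2/(n(n-1))\le CT^{4r+1}/n^2$. The last claim follows from $P(W*f)^2\le\|f\|_\infty\|W*f\|_2^2$. ■

*Proof of part (a) of Theorem 1:* By (1) and dominated convergence, $\Delta_n\le\sum2^{2rj}\mu_j\beta_\lambda^2\to0$. The linear term in (10) has variance $O(T^{2r}/n)=o(1)$. Now apply Proposition 3. ■

*Proof of part (b) of Theorem 1:* The assumptions give $\rho\le1/2$ and $ps_*\le4r+1$. By (4), the contribution of level $j$ to $\Delta_n$ is at most
$$C2^{2rj}\mu_j\min\{2^{-2js_*},\ \ell_n^{1-p/2}2^{-jps_*}\}.$$
The levels with $2^j>\ell_n^{-1/(2s_*)}$ contribute $O(\ell_n^{1-r/s_*})$ in total.

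There are $O(\log n)$ other levels. The factor $\mu_j2^{j(2r-ps_*)}$ is nondecreasing for $2^j\le T$ and monotone afterwards, so each of these levels contributes at most
$$C\max\{\ell_n^{1-p/2}T^{2r-ps_*},\ \ell_n^{1-r/s_*}\}.$$
Since $T^{ps_*+1/2}=n^{p/2}$, we have $n^{-1+p/2}T^{2r-ps_*}=T^{2r+1/2}/n\le n^{-\rho}$. Hence $\Delta_n=O(n^{-\rho}\log^2n)$.

Splitting $f$ at the level $2^j=T$ and using (1), we obtain
$$\int_{|t|\le2T}t^{4r}|\phi|^2\le C\sum_j\min\{2^j,T\}^{4r}2^{-2js_*}\le CT^{2(2r-s_*)_+}\log n.$$
As $T\le n^{1/(2s_*)}$, the linear term in (10) has variance $O(n^{-2\rho}\log n)$. All these bounds are uniform over the ball. ■

*Proof of part (c) of Theorem 1:* Let $A_j$ be the contribution of level $j$ to the sum in (E). Let $\Lambda_1$ be the set of indices where the first entry attains the minimum, and let $\Lambda_2$ be its complement. By (4), $|\beta_\lambda|\le C\sqrt{v_\lambda}$. Thus $2^{2rj}\beta_\lambda^2$ is bounded by a constant times either entry, and $f\in H^r$.

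Since $T^{2r+1/2}=n^{1/2}/\log n$, the remainder in (10) is $o_p(n^{-1/2})$. In $\Delta_n$, bound the minimum by $|\beta_\lambda|$ on $\Lambda_1$ and by $\sqrt{v_\lambda\ell_n}$ on $\Lambda_2$. This gives
$$n^{1/2}\Delta_n\le\sum_jc_{n,j}A_j,\qquad c_{n,j}=\Big(1+\frac{\log n}{1+j}\Big)\min\{1,2^j/T\}^{1/2}.\tag{11}$$
The $c_{n,j}$ are uniformly bounded, as one sees by treating $2^j\ge T^{1/2}$ and $2^j<T^{1/2}$ separately. They tend to zero for each $j$. Hence $n^{1/2}\Delta_n\to0$.

It remains to study $g_T=W*f$, whose Fourier transform is $t^{2r}\chi(t/T)\phi(t)$. For $T'>T$, the difference $g_{T'}-g_T$ is the image of $f$ under the bounded multiplier $t^{2r}\{\chi(t/T')-\chi(t/T)\}$, to which Proposition 2 applies. We use (8) on $\Lambda_1$, and the triangle inequality with the first claim of Proposition 1 on $\Lambda_2$:
$$\|g_{T'}-g_T\|_{L_2(f)}\le C\Big(\sum_j\mu_jA_j\Big)^{1/2}+C\sum_j\mu_jA_j\longrightarrow0\qquad(T\to\infty).$$
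So $g_T$ converges in $L_2(f)$.

For $r=0$ the limit is $f$. For $r\ge1$, $f$ is continuous, so the convergence also holds locally in $L_2$ on $\{f>0\}$. Since $g_T\to(-1)^rf^{(2r)}$ as distributions, the limit is $g$. Moreover, $Pg=\lim Pg_T=\theta_r$. Therefore $n^{1/2}(P_n-P)(g_T-g)=o_p(1)$, and the result follows from Proposition 3 and the central limit theorem. ■

### 5.2. Proof of Corollary 1

*Proof of part (a):* By (4),
$$\min\{2^{j/2}x_\lambda^2,\sqrt{v_\lambda}x_\lambda\}\le(2^{j/2}x_\lambda^2)^{p-1}(\sqrt{v_\lambda}x_\lambda)^{2-p}\le C2^{j(p-1)/2}x_\lambda^p.$$
Consequently, uniformly over the ball,
$$A_j\le C(1+j)\,2^{-j\{p(s-2r)-1/2\}},\tag{12}$$
which is summable. ■

*Proof of part (b):* Each $A_j$ is finite because $f\in L_2$, so only large $j$ matter. Fix $x_0\in S$. Put $b=0$ in the first alternative and $b=a$ in the second. Then $f(x)\le C|x-x_0|^b$ on $\mathbb R$, and $\epsilon=a+b/2-2r+1/2$ is positive. Decreasing $a$ if necessary, we may assume that $\epsilon<1/2$ and that $Q$ has degree less than $2r$. Then $b<4r/3<2\nu-1$.

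Let $\psi_\lambda$ be supported in a small fixed neighbourhood of $x_0$, and put $d=1+|2^jx_0-k|$. We claim that
$$|\beta_\lambda|\le C2^{-j(a+1/2)}d^{a-2r-1},\qquad v_\lambda\le C2^{-jb}d^b.$$
The first bound uses the vanishing moments. For bounded $d$, subtract $Q$. For large $d$, the support is at distance of order $d2^{-j}$ from $x_0$, and we subtract a Taylor polynomial of degree $2r$. The second bound follows from $v_\lambda\le C2^{-jb}\int(1+|y|)^{-2\nu}(|y|+d)^bdy$.

At level $j$, these indices therefore give
$$\sum\sqrt{v_\lambda}\,x_\lambda\le C\sqrt{1+j}\;2^{-j\epsilon}\sum_kd^{\epsilon-3/2}\le C\sqrt{1+j}\;2^{-j\epsilon}.$$

For large $j$, all other wavelets are supported outside a fixed neighbourhood of $S$. Taylor's formula bounds $\beta_\lambda^2$ by $C2^{-2j(2r+1)}\int(f^{(2r+1)})^2$, the integral being over the supporting interval of $\psi_\lambda$. These intervals have bounded overlap, so the corresponding sum of $2^{j/2}x_\lambda^2$ is $O((1+j)2^{-3j/2})$. ■

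### 5.3. Proof of Theorem 2

**Proposition 4.** *For $u\ne0$,*
$$|u^iw^{(i)}(u)|\le C\quad(i\le3),\qquad|w(u)-1|+|uw'(u)|\le C\min\{1,u^2\}.$$
*In particular, the $q_h$, $h>0$, are symbols with a common constant.*

*Proof:* The function $\mathcal FK$ has four bounded continuous derivatives. Hence $w^{(i)}(u)=O(|u|^{-3})$ for $|u|\ge1$ and $i\le3$.

For $|u|\le1$, write $1-\mathcal FK(u)=k_2u^2/2+a(u)+\mathrm i\,b(u)$ with $a$ and $b$ real. Taylor's formula gives $a^{(i)}=O(|u|^{4-i})$ and $b^{(i)}=O(|u|^{3-i})$ for $i\le4$. So the $i$th derivative of
$$G(u)-k_2^2u^4/4=k_2u^2a+a^2+b^2$$
is $O(|u|^{6-i})$. It follows that $u^i(w-1)^{(i)}=O(u^2)$ for $i\le3$. ■

To cover the uniform statements, we let the sampling density be $f_n$, where $f_n$ converges in $H^2$ to a density $f$. Quantities without further indication refer to $f_n$. Put
$$\delta_n=\int t^4\min\{1,n^{-2/5}t^2\}|\phi(t)|^2dt,$$
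which tends to zero. By Proposition 4, uniformly for $h$ up to any fixed multiple of $n^{-1/5}$,
$$|\Theta(h)-\theta_2|+|h\Theta'(h)|=O(\delta_n).\tag{13}$$

**Proposition 5.** *We have $h_0\asymp n^{-1/5}$ and*
$$h_0=c_{1,K}\big(n\Theta(h_0)\big)^{-1/5}\big(1+O(n^{-3/5})\big).\tag{14}$$
*Moreover, with $h=h_0(f)$,*
$$\frac{h_0(f_n)}{h_0(f)}-1=-(1+o(1))\frac{\Theta_{f_n}(h)-\Theta_f(h)}{5\theta_2(f)}+O(n^{-3/5}).\tag{15}$$

*Proof:* By Plancherel's theorem,
$$\mathrm{MISE}(h)=\frac{k_0}{nh}+\frac1{2\pi}\int G(ht)|\phi(t)|^2dt-\frac1{2\pi n}\int|\mathcal FK(ht)|^2|\phi(t)|^2dt.$$
The last term is $O(1/n)$ uniformly in $h$, and $G(u)\le Cu^4$. Comparison with $h=n^{-1/5}$ shows that the first two terms are $O(n^{-4/5})$ at $h_0$. In particular $h_0\ge cn^{-1/5}$.

Suppose that $h_0$ had a limit point $h_*\in(0,\infty]$. Along a subsequence, the first integral would tend to $\int G(h_*t)|\mathcal Ff(t)|^2dt>0$, where $G(\pm\infty)=1$. This is impossible, so $h_0\to0$. The integral is then asymptotic to a positive multiple of $h_0^4$, whence $h_0\le Cn^{-1/5}$.

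The function $|\mathcal FK|^2$ is even with bounded second derivative, so $u(|\mathcal FK|^2)'(u)=O(u^2)$. The equation $h_0\mathrm{MISE}'(h_0)=0$ thus reads
$$-\frac{k_0}{nh_0}+k_2^2h_0^4\Theta(h_0)+O(h_0^2/n)=0,$$
which is (14).

For (15), take the logarithm of the ratio of the equations (14) for $f_n$ and $f$. By (13), replacing $\Theta_{f_n}(h_0(f_n))$ with $\Theta_{f_n}(h)$ costs $o(1)\,|\log(h_0(f_n)/h)|$, which can be absorbed into the left side. ■

We now derive the expansion common to the three parts. In each of them $T\le n^{1/5}$, and $\hat\theta_2-\theta_2=o_p(1)$ by the bounds in Section 5.1. From (13) and (14),
$$\log(\hat h_1/h_0)=O_p(|\hat\theta_2-\theta_2|+\delta_n+n^{-3/5})=o_p(1).$$

With $\phi_n$ the empirical characteristic function,
$$Z[q_h]=\frac1{2\pi}\int t^4w(ht)\chi(t/T)\Big\{\frac{n|\phi_n(t)|^2-1}{n-1}-|\phi(t)|^2\Big\}dt.$$
The expression in braces has expected modulus at most $C(|\phi(t)|^2+1/n)$. Proposition 4 therefore gives
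$$\mathrm E\sup_{h\le2h_0}\Big|h\frac{\partial}{\partial h}Z[q_h]\Big|\le C\zeta_n,\qquad\zeta_n=\delta_n+T^7n^{-7/5}.$$
Since (9) holds simultaneously for all $h$, it may be used at $h=\hat h_1$. Together with (13), this yields
$$\hat\Theta(\hat h_1)-\Theta(h_0)=Z[q_{h_0}]+O_p(\Delta_n)+O_p\big(\zeta_n\{|\hat\theta_2-\theta_2|+\delta_n+n^{-3/5}\}\big).\tag{16}$$
Whenever this is $o_p(1)$, (14) implies
$$\frac{\hat h_2}{h_0}-1=-(1+o_p(1))\frac{\hat\Theta(\hat h_1)-\Theta(h_0)}{5\theta_2}+O(n^{-3/5}).\tag{17}$$

*Proof of part (a) of Theorem 2:* Here $\zeta_n=O(1)$. Both $Z[q_{h_0}]$ and $\Delta_n$ are $o_p(1)$, as in the proof of Theorem 1(a). Apply (16) and (17). ■

*Proof of part (b) of Theorem 2:* By compactness, it suffices to consider convergent sequences $f_n$. The proof of Theorem 1(b) shows that $Z[q_{h_0}]$, $\Delta_n$ and $\hat\theta_2-\theta_2$ are $O_p(n^{-\rho}\log^2n)$.

The ball is bounded in $H^\gamma$ for $\gamma<s_*$. Hence $\delta_n=O(n^{-2(\gamma-2)/5})$ for $2\le\gamma<\min\{s_*,3\}$. Since $\frac45\min\{s_*-2,1\}>\rho$, we get $\delta_n^2=O(n^{-\rho})$.

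Also $\xi<2/11$, so $(T^7n^{-7/5})^2\le T^{9/2}/n\le n^{-\rho}$. Thus $\zeta_n\delta_n\le\zeta_n^2=O(n^{-\rho})$, and (16) and (17) give the result. ■

*Proof of part (c) of Theorem 2:* We first show that (E) implies $f\in H^{17/6}$. On $\Lambda_1$, the sum of $2^{17j/3}\beta_\lambda^2$ is clearly finite. On $\Lambda_2$, (4) gives $\sqrt{v_\lambda}\ge c2^{j/4}|\beta_\lambda|^{1/2}$, so that
$$\sum_{\Lambda_2}\big(2^{17j/6}|\beta_\lambda|\big)^{3/2}\le C\sum_{\Lambda_2}\sqrt{v_\lambda}\,x_\lambda<\infty.$$
The claim follows from $\ell_{3/2}\subset\ell_2$ and (1).

Consequently $\delta_n=O(n^{-1/3})$. As $T\le n^{1/9}$, the last term in (16) is $O_p(n^{-2/3})$. By (11), $\Delta_n=o(n^{-1/2})$.

Let $W_0$ be the function $W$ associated with $q_{h_0}$. By Proposition 4,
$$\|W_0*f-g_T\|_2^2\le Ch_0^4\int_{|t|\le2T}t^{12}|\phi|^2\le Cn^{-4/5}T^{19/3}\longrightarrow0.$$
Since $f$ is bounded, $W_0*f\to g$ in $L_2(f)$. Then (10) gives $Z[q_{h_0}]=2(P_n-P)g+o_p(n^{-1/2})$, and (17) completes the proof. ■

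### 5.4. Proof of Theorem 3

Let $f_0\in C_c^\infty$ be a density equal to $1/2$ on $[0,1]$. For $s\le2r+1$, take $L$ so large that $f_0\in\mathscr B(s,p,L/2)$. At each large level $j$, choose $M^2$ wavelets with disjoint supports in $[0,1]$, where $M\asymp2^{j/2}$, and arrange them in $M$ blocks of size $M$.

*Proof of part (b):* Fix $\eta\in(0,1]$ and $m\in\{1,M\}$, and put $\beta^2=\eta/(2n)$. Let $j$ be the largest level for which $m^{1/p}\beta2^{js_*}\le L/2$. Independently in each of the first $m$ blocks, choose one wavelet and one sign uniformly at random. Denote the resulting vector by $z$, and put
$$f_z=f_0+\beta\sum_\lambda z_\lambda\psi_\lambda.$$
As $s_*>1$, we have $\beta2^{j/2}\to0$. So $f_z$ is a density in $\mathscr B$ for large $n$. The supports are disjoint and $f_0$ is constant on them, whence
$$\theta_r(f_z)-\theta_r(f_0)=d_n:=m\beta^22^{2rj}\|\psi^{(r)}\|_2^2.$$

The choice $m=M$ gives $2^j\asymp(n/\eta)^\xi$, and the choice $m=1$ gives $2^j\asymp(n/\eta)^{1/(2s_*)}$. These produce the two exponents in the definition of $\rho$. We may therefore choose $m$ so that $d_n\asymp(\eta/n)^\rho$ for large $n$, with constants independent of $\eta$.

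Let $z'$ be an independent copy of $z$. One plus the chi-square divergence of the mixture of the $f_z^{\otimes n}$ from $f_0^{\otimes n}$ equals
$$\mathrm E(1+2\beta^2\langle z,z'\rangle)^n\le\mathrm Ee^{\eta\langle z,z'\rangle}=\Big(1+\frac{\cosh\eta-1}M\Big)^m\le1+\eta^2.$$
The total variation distance is thus at most $\eta/2$. An estimator with error uniformly $o_p(d_n)$ would give a consistent test between the two laws, which is impossible.

For the bandwidth, let $u=f_z-f_0$ and $h=h_0(f_0)$. The $f_z$ converge to $f_0$ in $H^2$, uniformly in $z$, so together with $f_0$ they form a compact set. Since $s_*>5/2$, we have $2^j=o(n^{1/5})$. By Proposition 4,
$$|\Theta_{f_z}(h)-\Theta_{f_0}(h)-d_n|\le Ch^2\big(\|u'''\|_2^2+\|f_0^{(6)}\|_2\|u\|_2\big)\le Ch^2\big(2^{2j}d_n+2^{j/4}n^{-1/2}\big)=o(d_n).$$
Then (15) gives, uniformly in $z$,
$$\frac{h_0(f_z)}{h_0(f_0)}-1\sim-\frac{d_n}{5\theta_2(f_0)},\tag{18}$$
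and the same testing argument applies. ■

*Proof of part (a):* Suppose first that $s>2r+1/(2p)$, and let $f_n\to f$ in $H^{2r}$ within the ball. By (11) and (12), $n^{1/2}\Delta_n\to0$ uniformly. Also $W*f_n\to g$ in $L_2$, $f_n\le L$, and $f_n\to f$ uniformly. Thus Proposition 3 gives the expansion of Theorem 1(c) under $f_n$, and Lindeberg's theorem gives the normal limit. For $r=2$ the ball is bounded in $H^{17/6}$, so the proof of Theorem 2(c) applies along $f_n$ in the same way.

For the converse, the balls are nested, so it suffices to take $s=2r+1/(2p)$. Use the construction above with $m=M$. Then $2^j\asymp(n/\eta)^{1/(4r+1)}$ and $d_n\asymp(\eta/n)^{1/2}$. Moreover,
$$\|f_z-f_0\|_{H^{2r}}^2\le C2^{2rj}d_n\longrightarrow0.$$
The limit variance at $f_0$ is positive, because $g$ vanishes on $(0,1)$ and has mean $\theta_r>0$.

Let $\check\theta$ be efficient on $\mathscr B$, and consider the event $\{\check\theta\le\theta_r(f_0)\}$. Under $f_0$ its probability tends to $1/2$. Under $f_z$ its probability is at most $\Phi(-c\sqrt\eta)+o(1)$, uniformly in $z$, where $\Phi$ is the standard normal distribution function and $c$ does not depend on $\eta$. The total variation bound gives
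$$\tfrac12-\Phi(-c\sqrt\eta)\le\eta/2,$$
which is false for small $\eta$. For a selector $\check h$, use (18) and the event $\{\check h\ge h_0(f_0)\}$. ■

*Proof of part (c):* We adapt the argument of Donoho and Nussbaum (1990) and Cai and Low (2005). Take $2^j\asymp n^{2/(4s_*+1)}$ and $\beta=(L/2)2^{-js_*}$. For each of the $M^2$ chosen wavelets, $f_0\pm\beta\psi_\lambda\in\mathscr B$ for large $n$. Put
$$V_\lambda=\iint V(x,y)\psi_\lambda(x)\psi_\lambda(y)\,dx\,dy,\qquad D=2^{2rj}\|\psi^{(r)}\|_2^2.$$
The second difference of the bias along $f_0-\beta\psi_\lambda$, $f_0$, $f_0+\beta\psi_\lambda$ equals $2\beta^2(V_\lambda-D)$. If some $V_\lambda<D/2$, one of these three biases has modulus at least $\beta^2D/4$.

Otherwise, let $\bar V$ be the degenerate part of $V$ under $f_0$. Since $\int\psi_\lambda=0$, replacing $V$ by $\bar V$ leaves $V_\lambda$ unchanged. By Hoeffding's decomposition and Bessel's inequality, the variance under $f_0$ is at least
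$$\frac2{n(n-1)}\mathrm E\bar V(X_1,X_2)^2\ge\frac1{2n^2}\sum_\lambda V_\lambda^2\ge c\,\frac{2^{j(4r+1)}}{n^2}.$$
In both cases the mean squared error has at least the stated order. ■

### 5.5. Proof of Theorem 4

Let $f_n=f+n^{-1/2}u$, with $u$ as in the definition of regularity. Since $u/f$ is bounded, the model $f+\tau u$ is differentiable in quadratic mean at $\tau=0$, with information $\int u^2/f$. Direct expansion gives
$$n^{1/2}\{\theta_r(f_n)-\theta_r(f)\}\to2\int f^{(r)}u^{(r)}=2\int gu.$$
For $r=2$, dominated convergence gives the same limit for $n^{1/2}\{\Theta_{f_n}(h)-\Theta_f(h)\}$ at $h=h_0(f)$. Hence, by (15),
$$n^{1/2}\Big\{\frac{h_0(f_n)}{h_0(f)}-1\Big\}\to-\frac2{5\theta_2}\int gu.$$

By Hájek's convolution theorem (van der Vaart, 1998, Theorem 8.8), the limit law of a regular estimator is the convolution of $N(0,4V_u)$ with a probability law, where $V_u=(\int gu)^2/\int(u^2/f)$. For a selector the variance is $4V_u/(25\theta_2^2)$.

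The $V_u$ must be bounded, since otherwise the characteristic function of the limit would vanish away from zero. The functions $u/f$ are dense in the mean-zero subspace of $L_2(f)$. By the Riesz representation theorem, $g$ differs by a constant from an element of that subspace. Therefore $g\in L_2(f)$ and $\sup_uV_u=\mathrm{Var}(g(X_1))$, which proves the bounds.

Under (E), regularity follows from the linear expansions in Theorems 1(c) and 2(c), the two limits above, and Le Cam's third lemma. ■
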